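# The Optimal Reference for Constrained DNA Synthesis: Aperiodicity and Undecidability

Claude

*Autonomous unpublished manuscript*

**Abstract.** In array-based DNA synthesis, all strands of a batch are grown along one reference sequence, whose length is the cost of the process. For random strands with bounded homopolymer runs, Elishco and Huleihel showed that the periodic reference $\overline{\mathsf{ACGT}}$ is asymptotically optimal. We study the same problem for an arbitrary irreducible constraint given by finitely many forbidden words. The strands are drawn from the entropy maximizing measure, and their number tends to infinity subexponentially in their length.

We show that the optimal cost per nucleotide exists, can be computed to any precision, and is approached by periodic references. Our main result is that periodic references need not attain it. There is a constraint for which a coding of the Fibonacci word is optimal and no eventually periodic reference is. Moreover, no algorithm can decide from the list of forbidden words whether $\overline{\mathsf{ACGT}}$ is optimal, or whether any periodic reference is. This holds already for constraints that allow no three equal consecutive nucleotides. The main tool is a construction that makes the synthesis process evaluate a prescribed weighted automaton on the reference.

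## I. Introduction

Writing is a major expense in DNA data storage. An array-based synthesizer grows many strands in parallel by following a *reference sequence*. In each cycle it offers the next nucleotide of the reference to the strands that need it. The reference must therefore be a common supersequence of the strands, and its length is the *cost* of the synthesis.

Storage systems also restrict which strands may be written. They exclude long runs of one nucleotide, windows with extreme $\mathsf{GC}$-content, and motifs reserved for primers. Each restriction of this kind is a finite list of forbidden words. The output of an efficient encoder is modeled by the entropy maximizing Markov measure of the resulting constrained system.

The customary reference is $\overline{\mathsf{ACGT}}$, where $\overline w=www\cdots$. It is asymptotically optimal for unconstrained strands [6], [13], for strands with no repeated nucleotide [13], and under every bound on the run length [4]. These results rely on the symmetry of the constraints, and they leave open what happens for a general list. Is some periodic reference always optimal? Is there a criterion that tells when $\overline{\mathsf{ACGT}}$ is optimal? We answer both questions in the negative.

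### A. Main Conceptual and Technical Contributions

We work in the model of [4], with an arbitrary irreducible finite-type constraint, and with batches whose size tends to infinity subexponentially in the strand length. Theorem 1 shows that the cost per nucleotide has a computable limit. A reference that depends only on the constraint attains this limit, and a reference of period $t$ comes within $O(1/t)$ of it.

Our main result, Theorem 2, converts an instance of Post's correspondence problem into a constraint. If the instance has no solution, then $\overline{\mathsf{ACGT}}$ is optimal. If it has one, then a coding of the Fibonacci word is optimal and no eventually periodic reference is.

The technical core is a simulation theorem, Theorem 3. Three obstacles have to be overcome.

- A strand is drawn independently of the reference and reacts to it only by waiting. We obtain a computation from small signed correlations between the parts of a strand.
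- A delay changes which positions of the reference the strand meets later. We cancel this feedback exactly.
- The optimization ranges over all references, and most of them encode nothing. We show that a reference cannot gain by leaving the intended format.

The constraints we build have very long forbidden words, and the gain over $\overline{\mathsf{ACGT}}$ is tiny. The results concern what a general theory of optimal references can achieve. They make no claim about the constraints now used in practice.

### B. Related Work

The closest works are those of Elishco and Huleihel [4], whose model we use, and of Makarychev, Rácz, Rashtchian and Yekhanin [13], whose union bound over references appears in the proof of Theorem 1. Shortest common supersequences of uniformly random strings were studied earlier by Jiang and Li [6]. For a given batch the problem is NP-hard [17]. Other work designs codes for a given synthesis time [7], [8], [9], or changes the synthesis mechanism [14].

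Choosing a reference in advance is a special case of controlling an unobserved Markov chain. The long-run value of such problems is undecidable in general [11]. Under an ergodicity assumption it can be approximated, while its exact comparison with a threshold remains undecidable [3]. Those reductions are free to choose a transition matrix for each action. In synthesis there is a single source, and an action only determines which of its states may move, so these results do not apply directly. Aperiodic optimizers of Sturmian type are known in other problems, notably from Hajek [5] and from Bousch and Mairesse [2].

We borrow several ideas. The passage from signed to stochastic matrices goes back to Turakainen [18]. The encoding of Post's problem by a squared difference is standard for probabilistic automata (see [1]). Lemma 1 combines a convexity argument in the spirit of [5] with the lattice symmetry behind Mahler's functional equation for Hecke–Mahler series [12].

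### C. Organization

Section II gives the model and the main results. Section III proves Theorem 1. Section IV states the simulation theorem and derives Theorem 2 from it, and Section V proves the simulation theorem. Section VI lists open questions.

## II. Setup and Problem Statement

Let $\Sigma=\{\mathsf A,\mathsf C,\mathsf G,\mathsf T\}$. A *reference* is an infinite sequence $\mathsf R$ over $\Sigma$, and $\mathsf R_{\le t}$ is its prefix of length $t$. Strands are printed greedily: each symbol is attached in the first available cycle.

**Definition 1 (Cost).** For a batch $\mathcal S$ of strands, $\mathsf{cost}_{\mathsf R}(\mathcal S)$ is the least $t$ such that every strand is a subsequence of $\mathsf R_{\le t}$, or $\infty$ if there is no such $t$. We put $\mathsf{cost}(\mathcal S)=\min_{\mathsf R}\mathsf{cost}_{\mathsf R}(\mathcal S)$.

### A. Constrained Systems Recap

We use standard facts from [10], [15]. A finite set $\mathcal F$ of words defines the *finite-type system* of all bi-infinite sequences that avoid $\mathcal F$. Throughout, a *constraint* is a finite set $\mathcal F$ whose system is nonempty and irreducible.

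An edge-labeled graph is *definite* if, for some $m$, the label of a path of length $2m+1$ determines its middle edge. Every constraint is presented by a strongly connected definite graph. Conversely, such a graph presents the constraint consisting of the words of length $2m+2$ that label no path.

A constraint has a unique stationary measure $\mu$ of maximal entropy. Let $\lambda$ and $\phi$ be the Perron eigenvalue and right eigenvector of a strongly connected definite presentation. Then $\mu$ is the law of the labels of the stationary Markov chain that takes an edge from $u$ to $u'$ with probability $\phi_{u'}/(\lambda\phi_u)$.

### B. Problem Statement and Main Results

The batch $\mathcal S$ consists of $\mathsf M$ independent strands of length $n$ drawn from $\mu$. For a finite word $W$, let $Z_W$ be the number of symbols of an infinite $\mu$-random strand that are printed by $W$.

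**Definition 2 (Optimal reference).** The *rate* of a reference is
$$v(\mathsf R)=\liminf_{t\to\infty}\frac{\mathbb E Z_{\mathsf R_{\le t}}}{t}.$$
Let $v^\star=\sup_{\mathsf R}v(\mathsf R)$. A reference is *optimal* if its rate is $v^\star$.

Since $v(\overline{\mathsf{ACGT}})\ge1/4$, we have $1/4\le v^\star\le1$. The first theorem shows that the rate governs the cost, even when the reference may be chosen after seeing the batch.

**Theorem 1 (Cost of a constraint).** *For every constraint the following hold.*

1. *An optimal reference exists, and $v^\star$ can be computed from $\mathcal F$ to any precision. There is a constant $c$ such that, for every $t$, some reference of period $t$ has rate at least $v^\star-2c/t$.*
2. *Let $n\to\infty$ and $\mathsf M\to\infty$ with $\log\mathsf M=o(n)$. Then $\mathsf{cost}(\mathcal S)/n\to1/v^\star$ in probability. If $\mathsf R$ is optimal or eventually periodic, then $\mathsf{cost}_{\mathsf R}(\mathcal S)/n\to1/v(\mathsf R)$ in probability, where $1/0=\infty$.*

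Let $\varphi=(1+\sqrt5)/2$ and $\rho=\varphi^{-2}$. The *Fibonacci word* $f_1f_2\cdots=01001010\cdots$ is given by $f_i=\lfloor(i+1)\rho\rfloor-\lfloor i\rho\rfloor$.

An instance of *Post's correspondence problem* is a finite list of pairs $(u_i,u_i')$, $i=1,2,\dots$, of words over $\{1,2\}$. A solution is a nonempty index sequence with $u_{i_1}\cdots u_{i_k}=u'_{i_1}\cdots u'_{i_k}$. It is undecidable whether an instance has a solution [16].

**Theorem 2 (Main result).** *There is an algorithm that converts each instance of Post's problem into a constraint over $\Sigma$, of positive capacity and with no homopolymer run longer than two, such that:*

1. *If the instance has no solution, then $\overline{\mathsf{ACGT}}$ is optimal.*
2. *If the instance has a solution, then no eventually periodic reference is optimal, and $W_{f_1}W_{f_2}W_{f_3}\cdots$ is optimal for two suitable words $W_0,W_1$ of equal length.*

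The two theorems give the following consequences.

**Corollary 1.** *There is a constraint such that, in the regime of Theorem 1, the ratio $\mathsf{cost}_{\mathsf R}(\mathcal S)/\mathsf{cost}(\mathcal S)$ converges in probability to a limit in $(1,\infty]$ for every eventually periodic $\mathsf R$.*

**Corollary 2.** *Given a constraint over $\Sigma$, it is undecidable whether $\overline{\mathsf{ACGT}}$ is optimal. It is also undecidable whether some periodic reference is optimal.*

## III. Proof of Theorem 1

Consider the Markov chain of edges that generates the strand. Let $c$ be the largest expected hitting time of one edge from another. It is computable, since the transition probabilities are algebraic numbers. Let $m_W(e)$ be the mean of $Z_W$ when the first edge is $e$.

Deleting the first $k$ symbols of a strand decreases $Z_W$ by at most $k$. Taking $k$ to be the hitting time of $e'$ gives $m_W(e)\le c+m_W(e')$. Hence
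$$|m_W(e)-\mathbb EZ_W|\le c\qquad\text{for all }W,e.\tag{1}$$
The index $Z_W+1$ of the first unprinted symbol is a stopping time. Given the chain up to that time, the progress during a further word $W'$ therefore has mean within $c$ of $\mathbb EZ_{W'}$. In particular,
$$|\mathbb EZ_{WW'}-\mathbb EZ_W-\mathbb EZ_{W'}|\le c.\tag{2}$$
Thus deleting a finite prefix of a reference does not change its rate. By (2) and Fekete's lemma, the liminf in Definition 2 is a limit for eventually periodic references.

Put $a_t=\max_{|W|=t}\mathbb EZ_W$. By (2), $|a_{s+t}-a_s-a_t|\le c$. So $a_t/t$ has a limit $v$, and $|a_t-tv|\le c$. No reference has rate above $v$, while the concatenation of maximizing words of lengths $1,2,3,\dots$ has rate $v$ by (2). Hence $v=v^\star$, and $a_t/t$ approximates it within $c/t$. Repeating a maximizing word of length $t$ gives rate at least $(a_t-c)/t\ge v^\star-2c/t$. This proves part 1. It also shows that the liminf is a limit for optimal references.

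Next, cut a word $W$ of length $t$ into $\lceil t/k\rceil$ segments of length at most $k$. By the conditional estimate above, $Z_W-\mathbb EZ_W$ differs by at most $2c\lceil t/k\rceil$ from a sum of $\lceil t/k\rceil$ martingale differences bounded by $k$. Take $k$ to be a large constant and apply Azuma's inequality. For every $\epsilon>0$ we obtain $\delta>0$ such that
$$\mathbb P(|Z_W-\mathbb EZ_W|>\epsilon t)\le e^{-\delta t}\tag{3}$$
for all large $t$ and all $W\in\Sigma^t$.

The claim about $\mathsf{cost}_{\mathsf R}$ follows from (3) and a union bound over the $\mathsf M=e^{o(n)}$ strands. Applied to an optimal reference, it gives the upper bound on $\mathsf{cost}(\mathcal S)$. For the lower bound, let $t=\lfloor(1-\epsilon)n/v^\star\rfloor\le4n$. By (3), a fixed word of length $t$ contains a random strand with probability at most $e^{-\delta'n}$, for some $\delta'>0$. Hence
$$\mathbb P(\mathsf{cost}(\mathcal S)\le t)\le4^{4n}e^{-\delta'n\mathsf M}\to0.\qquad\blacksquare$$

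## IV. Proof of Theorem 2

### A. The Simulation Theorem

A *weighted automaton* consists of integer vectors $\alpha,\omega$ and square matrices $D_0,D_1$ with entries in $\mathbb Z[q]$. For a binary word $w=w_1\cdots w_m$ write $D_w=D_{w_1}\cdots D_{w_m}$. The *value* of a binary sequence $y=y_1y_2\cdots$ is
$$E(y)=\sum_{m\ge0}q^m\,\alpha D_{y_1\cdots y_m}\omega,$$
which converges uniformly for small $q>0$.

Given an even integer $g\ge2$, assign to a symbol $a\in\{0,1\}$ the *gap* $g+2a$, and put
$$\operatorname{score}(y)=\liminf_{m\to\infty}\frac{\sum_{i=1}^mE(y_iy_{i+1}\cdots)}{\sum_{i=1}^m(g+2y_i)}.$$
Let $\mathsf R_y$ be the reference obtained from $y$ by replacing each symbol $a$ with $\mathsf{CAGT}(\mathsf{ACGT})^{g+2a-1}$.

**Theorem 3 (Simulation).** *Given a weighted automaton and a rational $q_0>0$, one can compute $q\in(0,q_0)$, an even $g\ge2$, and a constraint of positive capacity with no run longer than two, with the following properties. Put $v_0=v(\overline{\mathsf{ACGT}})$ and*
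$$\theta^\star=\max\Big\{0,\ \sup_{y\text{ periodic}}\operatorname{score}(y)\Big\}.$$

1. *For every $y$, $v(\mathsf R_y)=v_0(1+q^6\operatorname{score}(y))$.*
2. *$v^\star=v_0(1+q^6\theta^\star)$.*
3. *If some eventually periodic reference is optimal, then $\theta^\star=0$ or $\theta^\star$ is the score of a periodic sequence.*

### B. An Automaton that Selects the Fibonacci Word

**Lemma 1.** *There is a weighted automaton, with its parameter denoted by $z$, whose terms of order $m\le1$ vanish and whose value $\mathcal E$ has the following property for every $z\in(0,1)$. The average of $\mathcal E$ over the shifts of a sequence $x$ is zero if $x$ is the Fibonacci word, and is positive if $x$ is periodic.*

*Proof.* For integers $a,b\ge1$ let
$$\kappa(a,b)=z^{a+b}+z^{2a+b}-z^{3a+2b}>0.$$
Let $H$ be the set of such pairs with $a>\varphi b$, or equivalently $b<\rho(a+b)$. Put $(\eta_1,\eta_2)=\sum_{(a,b)\in H}\kappa(a,b)\,(a,b)$. With $s_m=x_1+\dots+x_m$, define
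$$\mathcal E(x)=\sum_{a,b\ge1}\kappa(a,b)(s_{a+b}-b)_+-\eta_1x_1+\eta_2(1-x_1).\tag{4}$$

Write $\langle\cdot\rangle$ for the average over shifts, which exists for the sequences considered here. Since $\langle s_{a+b}-b\rangle=\langle ax_1-b(1-x_1)\rangle$, we have
$$\langle\mathcal E\rangle=\sum_{(a,b)\notin H}\kappa(a,b)\langle(s_{a+b}-b)_+\rangle+\sum_{(a,b)\in H}\kappa(a,b)\langle(b-s_{a+b})_+\rangle.$$
Every factor of length $m$ of the Fibonacci word has $\lfloor m\rho\rfloor$ or $\lceil m\rho\rceil$ ones, so all terms vanish for that word. A periodic sequence has a rational density $\rho'\ne\rho$. For large $m$ some integer $b$ lies strictly between $m\rho$ and $m\rho'$, and the term $(m-b,b)$ is then positive.

It remains to realize (4) by an automaton. Consider $\sum_{a+b=m}z_0^az_1^b(s_m-b)_+$. It is a sum over the pairs $i<j\le m$ with $x_i=x_j=1$, in which the ones up to and including position $i$ have weight $z_1$ and all other symbols have weight $z_0$. Three states suffice to guess $i$ and $j$. Taking $(z_0,z_1)=(z,z)$, $(z^2,z)$ and $(z^3,z^2)$ realizes the first sum in (4).

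For the remaining terms we show that $\eta_1$ and $\eta_2$ are rational functions of $z$. Let $F(a,b)=(a+b,a)$, so that $F^2=F+I$. With $|(a,b)|=a+b$, we have $\kappa(u)=z^{|u|}+z^{|Fu|}-z^{|F^2u|}$. Let $H_1=\{a>b\ge1\}$ and $H_2=\{a\ge2b\ge2\}$. Then
$$FH=\{b<a<\varphi b\}=H_1\setminus H,\qquad F^2H=\{\varphi b<a<2b\}=H\setminus H_2.$$
Write $Y(X)=\sum_{u\in X}z^{|u|}u$. Since $I-F^{-1}-F^{-2}=0$,
$$(\eta_1,\eta_2)=Y(H)+F^{-1}Y(FH)-F^{-2}Y(F^2H)=F^{-1}Y(H_1)+F^{-2}Y(H_2).$$

Now $H_1=\{i(1,1)+j(1,0):i,j\ge1\}$ and $H_2=\{i(2,1)+j(1,0):i\ge1,\ j\ge0\}$. Summing geometric series shows that $\eta_1,\eta_2$ are integer polynomials divided by products of factors $1-z^k$. Their coefficients $\eta_{1,m},\eta_{2,m}$ thus satisfy integer linear recurrences, and they vanish for $m\le2$. An automaton can remember $x_1$ and run these recurrences, giving the term $z^m(-\eta_{1,m}x_1+\eta_{2,m}(1-x_1))$ at order $m$. A direct sum of the automata above realizes (4). $\blacksquare$

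### C. Theorem 3 Implies Theorem 2

Fix an instance of Post's problem, and write $[j]=01^j$. A *record* is a binary word
$$[1][i_1+3]\cdots[i_k+3]\,[2][3]\qquad\text{or}\qquad[1][i_1+3]\cdots[i_k+3]\,[3][2],$$
where $i_1,\dots,i_k$ is a nonempty sequence of indices. Its *bit* is $0$ in the first case and $1$ in the second. Changing the bit preserves both the length of a record $w$ and the sum $\Delta(w)$ of its gaps.

A record starts with $010$, contains $010$ nowhere else, and ends with $11$. No record is a proper prefix of another. Hence distinct occurrences of records in a sequence are disjoint.

Let $a$ and $a'$ be the integers with base-3 expansions $u_{i_1}\cdots u_{i_k}$ and $u'_{i_1}\cdots u'_{i_k}$, and put $\chi(w)=1-2(a-a')^2$. Then $\chi(w)=1$ if $w$ encodes a solution, and $\chi(w)\le-1$ otherwise.

Let $(\tilde\alpha,\tilde D_0,\tilde D_1,\tilde\omega)$ be the automaton of Lemma 1, and put $z_w=q^{|w|}$. We define $E(y)$ as the sum of the following terms.

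- If $y$ starts with a record $w$, there is a *reward* $z_w\chi(w)$.
- For every $m\ge2$ such that $y$ starts with $m$ records $w_1\cdots w_m$, with bits $x_1,\dots,x_m$, there is an *interaction*
$$-z_{w_1}\cdots z_{w_m}\,\tilde\alpha\tilde D_{x_1}(z_{w_1})\cdots\tilde D_{x_m}(z_{w_m})\tilde\omega.$$

This is the value of a weighted automaton that can be computed from the instance. For the reward, a finite control checks the format, and each index acts by an integer matrix on $(1,a,a',a^2,aa',a'^2)$. For the interactions, split the entries of $z\tilde D_x(z)$ into monomials $jz^e$, where $e\ge1$. Replace each monomial by a deterministic automaton that reads one record with bit $x$, with weight $q^e$ per symbol and an overall factor $j$.

There is an absolute constant $C$ such that every interaction has absolute value at most $C^mz_{w_1}\cdots z_{w_m}$. Choose a rational $q_0\le1/5$ with
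$$\sum_{m\ge2}mC^mq_0^{m-1}\le\frac14,\tag{5}$$
and apply Theorem 3. By (5), the interactions that contain a given occurrence of a record $w$ have total absolute value at most $z_w/4$.

*The instance has no solution.* Every reward is at most $-z_w$, so $E\le0$ everywhere. Thus $\theta^\star=0$, and $\overline{\mathsf{ACGT}}$ is optimal.

*The instance has a solution.* Let $m_0$ be the least length of a record that encodes a solution. Among these shortest records choose $w^\star$ with the least $\Delta(w^\star)$. Put
$$z=q^{m_0},\qquad\theta=\frac z{\Delta(w^\star)}\ge\frac z{2gm_0}.$$
Let $y^\star$ be the concatenation of copies of $w^\star$ with their bits set to $f_1,f_2,\dots$. By Lemma 1, $\operatorname{score}(y^\star)=\theta$.

We claim that every periodic $y$ has score less than $\theta$. Extend $y$ periodically in both directions and count all terms modulo the period. Give every symbol a budget of $\theta$ times its gap. We must show that the sum of the terms is less than the total budget. Call a record *regular* if its length is $m_0$, and *foreign* otherwise.

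The reward of a regular record $w$ is at most its budget $\theta\Delta(w)$. For a foreign record we have
$$z_w\chi(w)+z_w/4\le\theta\Delta(w)/2.$$
Indeed, the left side is negative unless $w$ encodes a solution. In that case $|w|>m_0$, and the left side is at most $5qz/4\le z/4\le\theta\Delta(w)/2$. So after paying for all rewards, and for all interactions that contain a foreign record, each symbol outside the regular records retains a budget of at least $\theta g/2\ge z/(4m_0)$.

The remaining interactions lie inside maximal runs of consecutive regular records. If the whole sequence is one such run, its bits are periodic. The interactions then have a negative sum by Lemma 1, and the claim follows.

Otherwise all runs are finite. Compare a run with its own periodic repetition, whose interactions have a negative sum over one period. At most $m$ of these interactions of order $m$ pass the end of the run. By (5), the interactions inside the run therefore sum to at most
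$$\sum_{m\ge2}mC^mz^m\le\frac{zq^{m_0-1}}4<\frac z{4m_0}.$$
The symbol following the run pays for this, and part of its budget is left over. If there are no runs, nothing remains to be paid. This proves the claim.

Hence $\theta^\star\le\theta$. Parts 1 and 2 of Theorem 3 now show that $\mathsf R_{y^\star}$ is optimal and that $\theta^\star=\theta>0$. This reference has the form $W_{f_1}W_{f_2}\cdots$ with $|W_0|=|W_1|$. By part 3 and the claim, no eventually periodic reference is optimal. $\blacksquare$

## V. Proof of Theorem 3

Let $d\ge0$ bound the degrees of the entries of $D_0,D_1$. For a large even integer $L$, put
$$q=2^{-2L},\qquad N=20(d+1)L,\qquad g=3N/2.$$
We write $\mathrm{poly}$ for a quantity bounded by a polynomial in $L$ that can be computed from the automaton. Apart from $q<q_0$, our finitely many requirements on $L$ have the form $\mathrm{poly}\le2^{\delta L}$ with an explicit $\delta>0$. So a suitable $L$ can be computed. Terms $O(1)$ may depend on $L$ and on the automaton, but not on the reference or the time horizon.

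### A. Words as Operators

The *blocks* are the words $\mathsf{ACGT}$ and $\mathsf{CAGT}$, with bits $0$ and $1$ respectively. Until Section V-E, the reference is a concatenation of blocks, with bits $b_0,b_1,\dots$.

Strands will be made of the three-letter *pieces* in the table below. Each piece ends in its only $\mathsf T$, so its printing always finishes at the end of a block. Suppose that a concatenation of pieces, started after $p$ blocks, finishes after $p'$ blocks. We associate with it the operator that sends a function $f$ to the function $p\mapsto f(p')$. Concatenation of words corresponds to the product of their operators, in the same order. Let $Sf(p)=f(p+1)$, and let $\mathsf b$ denote multiplication by $b_p$.

| Pieces | Name | Blocks used | Operator |
|---|---|---|---|
| $\mathsf{AGT},\mathsf{CGT}$ | plain | 1 | $S$ |
| $\mathsf{AAT},\mathsf{CCT},\mathsf{GGT}$ | double | 2 | $S^2$ |
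| $\mathsf{GAT}$ | delimiter | 2 | $S^2$ |
| $\mathsf{ACT}$ | test | 1 if $b_p=0$, otherwise 2 | $X_0$ |
| $\mathsf{CAT}$ | test | 1 if $b_p=1$, otherwise 2 | $X_1$ |

The table gives
$$X_0+X_1=S+S^2,\qquad U:=X_1-S^2=\mathsf b(S-S^2).\tag{6}$$
Thus a uniformly chosen test does not depend on the bits, whereas the signed combination $U$ reads one bit.

The *common words* are $(\mathsf{AGT})^j\mathsf{CGT}$ for $0\le j<L$. A *rare word* has exactly $N$ pieces, starts with $(\mathsf{AGT})^L$, and ends with its only delimiter. Its *shape* is the formal product of the operators of its pieces. A formal product
$$S^{i_0}X_{a_1}S^{i_1}\cdots X_{a_h}S^{i_h}$$
is *admissible* if $h\le2$, $i_0\ge L$, $i_h\ge2$, and $i:=i_0+\dots+i_h$ lies in $[1.2N,1.9N]$. The number of admissible shapes is $\mathrm{poly}$.

**Lemma 2.** *Every admissible shape is the shape of at least $2^{N-L-3}(3/2)^{N/5-1}$ rare words.*

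*Proof.* Besides the prefix, the tests and the delimiter, we need $N-L-1-h$ pieces that use $i-L-2$ blocks. So we take $i-N-1+h\ge N/5-1$ double pieces and $2N-L-2h-i\ge3$ plain pieces. They must fill at most three intervals of prescribed lengths. Put one plain piece in each interval of odd length. An even number of plain pieces remains, and these, in pairs, fill the rest together with the double pieces. Each plain piece can now be chosen in two ways, and each double piece in three. $\blacksquare$

### B. Constructing the Graph

Distribute $2^{N-L}$ equally among the admissible shapes, rounding down and giving the remainder to one shape without tests. Call the resulting integers $m_\sigma$, and define
$$\Omega=\sum_{j=1}^L2^{-j}S^j+2^{-N}\sum_\sigma m_\sigma\sigma.$$
Shapes that differ only in their tests have equal multiplicities. By (6), $\Omega$ is therefore a polynomial in $S$. Its degree is at most $2N$, and its coefficients are nonnegative multiples of $2^{-N}$ that sum to one. Hence
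$$\Omega-I=B(S-I),\qquad B=\sum_{j=0}^{2N-1}B_jS^j,\qquad B_j\in[0,1]\cap2^{-N}\mathbb Z.\tag{7}$$
Put $\beta=\sum_jB_j$. This is the mean number of blocks used under $\Omega$.

The next lemma adds small signed correlations to $\Omega$. Let $\mathbf e_0,\dots,\mathbf e_k$ be the unit row vectors.

**Lemma 3.** *For each admissible shape $\sigma$, let $P_\sigma$ be an integer matrix indexed by $\{0,\dots,k\}$. Assume that*
$$k\le\mathrm{poly},\qquad\sum_{\sigma,i,j}|P_\sigma(i,j)|\le2^Nq\cdot\mathrm{poly},\qquad\sum_\sigma P_\sigma(i,0)=0\ \text{ for all }i.\tag{8}$$
*Put $K_{ij}=2^{-N}\sum_\sigma P_\sigma(i,j)\sigma$. Then one can compute a constraint, of positive capacity and with no run longer than two, whose measure $\mu$ is generated word by word by a chain with states $\xi\in\{\mathbf e_0\}\cup\{\mathbf e_0\pm\mathbf e_i:1\le i\le k\}$.*

*From every state, the common word with $j$ pieces has probability $2^{-j}$, and the rare words have total probability $2^{-L}$. If printing one word moves the state and the block position from $(\xi,p)$ to $(\xi',p')$, then for all functions $G_0,\dots,G_k$,*
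$$\mathbb E\Big[\sum_j\xi_j'G_j(p')\Big]=\Omega G_0(p)+\sum_{i,j}\xi_iK_{ij}G_j(p).\tag{9}$$

*Proof.* From every state draw one transition to $\mathbf e_0$ for each common word. For a state $\xi$ and a shape $\sigma$, let
$$(\nu_0,\dots,\nu_k)=m_\sigma\mathbf e_0+\xi P_\sigma.$$
Since $m_\sigma\ge2^{N-L}/\mathrm{poly}$ and $2^Nq=2^{N-2L}$, condition (8) gives $\sum_{j\ge1}|\nu_j|\le\nu_0$. Draw $\nu_0$ transitions of shape $\sigma$ from $\xi$. For each $j\ge1$, let $|\nu_j|$ of them go to $\mathbf e_0+\operatorname{sign}(\nu_j)\mathbf e_j$, and let the rest go to $\mathbf e_0$. Their targets sum to $(\nu_0,\dots,\nu_k)$. By the last condition in (8), exactly $2^{N-L}$ rare transitions leave each state.

By Lemma 2, the rare words of each shape contain $2k+1$ disjoint pools of size $2^{N-L}$, one for each target. Label the rare transitions out of each state by distinct words from the appropriate pools. Every word now determines its target. Keep only the states reachable from $\mathbf e_0$, and subdivide each transition into edges labeled by single letters. The resulting graph is strongly connected, and its labels have no run longer than two.

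The graph is definite. In a long label, the letters $\mathsf T$ identify the pieces. The rare words are the groups of $N$ pieces that end in a delimiter. The other pieces belong to common words, which end exactly at the pieces $\mathsf{CGT}$. So a window of computable length determines the word containing its middle letter, the place of that letter in the word, and the preceding word. The preceding word determines the state, and hence the middle edge is determined.

Let $\lambda=2^{1/3}$. At every state, the sum of $\lambda^{-|w|}$ over the outgoing words $w$ is $\sum_{j=1}^L2^{-j}+2^{N-L}2^{-N}=1$. Assign the value $1$ to each state, and $\lambda^{-j}$ to each subdivision vertex with $j$ letters left to read. This is a positive right eigenvector with eigenvalue $\lambda$. Thus the capacity is positive, and $\mu$ chooses each outgoing word $w$ with probability $\lambda^{-|w|}$. Summing the targets shape by shape gives (9). $\blacksquare$

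### C. Choosing the Signed Weights

We define two operators. The first evaluates the automaton, and the second penalizes bit sequences that do not have the intended format. Let $r=g-L$ and $V_a=US^{g+2a-1}$, and put
$$Q_{\rm rew}=\sum_{w\in\{0,1\}^*}q^{|w|}(\alpha D_w\omega)\,V_{w_1}\cdots V_{w_{|w|}}\,\mathsf bS^{r+1}.$$
Let $J=\{1,\dots,g+1\}\setminus\{g\}$, and define integers $\gamma_0,\dots,\gamma_g$ by
$$(S-S^2)\sum_{j=0}^g\gamma_jS^j=g(S^2-S^g-S^{g+2})+\sum_{j\in J}S^j.\tag{10}$$
This is possible because the right side vanishes at $S=0$ and $S=1$, and we have $|\gamma_j|\le4g$. With $r_j=g+2-2\lfloor j/2\rfloor$, put
$$Q_{\rm pen}=g\,\mathsf bS^{r+1}+\sum_{j=0}^g\gamma_j\,US^j\,\mathsf bS^{r_j+1}.$$
Finally, let $\ell=5N+L$, let $\mathbf 1$ be the constant function, and put
$$Q=q^5S^\ell(qQ_{\rm rew}-Q_{\rm pen}),\qquad\Phi=Q\mathbf 1.$$
The numbers $g$, $\ell$, $r$ and $r_j$ are all even. This parity is what will cancel the feedback. For large $L$, uniformly in $L$,
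$$\sum_w(|w|+1)(2q)^{|w|}|\alpha D_w\omega|\le\text{const}.\tag{11}$$
In particular, $|\Phi|\le q^5\cdot\mathrm{poly}$.

**Lemma 4.** *One can compute matrices $P_\sigma$ satisfying (8) with the following property. For every bit sequence $b$ there is a function $G(\xi,p)$ such that*
$$\Big|G(\xi,p)-p-\sum_{i<p}\Phi(i)\Big|\le q\cdot\mathrm{poly},\tag{12}$$
$$\mathbb E[G(\xi',p')]-G(\xi,p)=\beta-BQ\Phi(p).\tag{13}$$

*Proof.* We build a graph with a distinguished vertex $0$ and with edges labeled by operators. The products along the first-return paths at $0$ will sum to
$$K=-BQ(S-I).$$
The other vertices are the states of the automaton, a vertex $\pi$, and the path vertices introduced next.

Expand the coefficients in (7) in binary. This writes $B$ as a sum of at most $2N(N+1)$ terms $2^{-i}S^j$ with $0\le i\le N$ and $0\le j<2N$. For each term, write $5N+j=j_1+j_2+j_3+j_4$ with integers in $[1.25N,1.75N]$. Attach to $0$ a new path with labels
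$$q2^{-\lceil i/2\rceil}S^{j_1},\qquad q2^{-\lfloor i/2\rfloor}S^{j_2},\qquad qS^{j_3}.$$
Join its end to $\pi$ with label $qS^{j_4}$, and to each automaton state $s$ with label $q^2\alpha_sS^{j_4}$. Altogether these paths contribute $q^4BS^{5N}$ at $\pi$ and $q^5\alpha_sBS^{5N}$ at $s$. Add the edges
$$\begin{aligned}
s\to s'&:\quad qD_a(s,s')\,S^LUS^{r+2a-1}\qquad(a=0,1),\\
s\to0&:\quad q\omega_s\,S^LUS^r,\\
\pi\to0&:\quad-q\Big(gS^LUS^r+\sum_j\gamma_jS^LUS^jUS^{r_j}\Big).
\end{aligned}$$
We have $S^LV_a=(S^LUS^{r+2a-1})S^L$, and $-\mathsf bS^{i+1}(S-I)=US^i$ for every $i\ge0$. These identities show that the first-return paths sum to $K$.

Substituting $U=X_1-S^2$ turns every label into a combination of admissible shapes. All coefficients are multiples of $2^{-N}$, and their absolute values sum to at most $q\cdot\mathrm{poly}$. Every term on an edge into $0$ contains $U$, so the coefficients on such an edge sum to zero. Let $P_\sigma(i,j)$ be $2^N$ times the coefficient of $\sigma$ from $i$ to $j$. Then (8) holds, and the labels are the operators $K_{ij}$.

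Put $G_0(p)=p+\sum_{i<p}\Phi(i)$, so that $(S-I)G_0=\mathbf 1+\Phi$. For $i\ne0$, let $G_i$ be the sum, over the paths from $i$ up to their first visit to $0$, of the product of the labels applied to $G_0$. The last label contains $U$, and $G_0$ has increments of size at most $2$. So the sum converges and $|G_i|\le q\cdot\mathrm{poly}$. Thus $G(\xi,p)=\sum_i\xi_iG_i(p)$ satisfies (12).

By construction, $\sum_jK_{ij}G_j=G_i$ for $i\ne0$, and $\sum_jK_{0j}G_j=KG_0$. By (9) and (7), the left side of (13) is the value at $p$ of
$$(\Omega-I+K)G_0=B(\mathbf 1+\Phi)-BQ(\mathbf 1+\Phi)=\beta-BQ\Phi.\qquad\blacksquare$$

The constraint in Theorem 3 is the one that Lemma 3 produces from these matrices.

### D. References Made of Blocks

Call $p$ a *defect* if $b_p=1$ and the next one in $b$ is neither at $p+g$ nor at $p+g+2$. This includes the case in which there is no next one. Let $\operatorname{def}(m)$ be the number of defects below $m$. The references $\overline{\mathsf{ACGT}}$ and $\mathsf R_y$ have no defects.

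Write $\Phi_{\rm rew}=Q_{\rm rew}\mathbf 1$ and $\Phi_{\rm pen}=Q_{\rm pen}\mathbf 1$. Both functions vanish wherever $b_p=0$.

**Lemma 5.**

1. *If $b$ has no defects, then $Q\Phi=0$ and $\Phi_{\rm pen}=0$. In that case $\Phi_{\rm rew}(p)=E(y)$ whenever $b_p=1$, where $g+2y_1,g+2y_2,\dots$ are the successive distances between the ones from $p$ on.*
2. *For every $b$ and $m$,*
$$\sum_{p<m}\big(\Phi(p)+|BQ\Phi(p)|\big)\le q^6\theta^\star m-\tfrac12q^5\operatorname{def}(m)+O(1).$$

*Proof. The feedback.* Expand $BQ$ into monomials in $S$ and $\mathsf b$. Each ends in $\mathsf bS^j$ with $j$ odd and $j\le g+3$. Also, $\Phi(p)=0$ unless $b_{p+\ell}=1$. Therefore $\mathsf bS^j\Phi(p)=0$ unless $b_p=b_{p+j+\ell}=1$. The distance $j+\ell$ is odd, so such a pair of ones forces a defect in $[p,p+j+\ell)$.

Without defects, this gives $Q\Phi=0$. In general, a defect affects each monomial at no more than $j+\ell$ positions. Summing over the monomials with (11) yields
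$$\sum_{p<m}|BQ\Phi(p)|\le q^{10}\cdot\mathrm{poly}\cdot\operatorname{def}(m)+O(1),\tag{14}$$
where the $O(1)$ covers the monomials that reach beyond $m$.

*The penalty.* By (6) and (10),
$$\Phi_{\rm pen}(p)=b_p\Big(g(1-b_{p+g}-b_{p+g+2}+b_{p+2})+\sum_{j\in J}b_{p+j}\Big).$$
This vanishes if there are no defects. In general,
$$\Phi_{\rm pen}(p)\ge b_p\Big(g(1-b_{p+g})(1-b_{p+g+2})+\sum_{j\in J}b_{p+j}\Big)+g\,(b_pb_{p+2}-b_{p+g}b_{p+g+2}).$$
The first term is nonnegative, and it is at least $1$ at a defect. The second term telescopes. Hence
$$\sum_{p<m}\Phi_{\rm pen}(p)\ge\operatorname{def}(m)-O(1).\tag{15}$$

*The reward.* We have $V_af(p)=b_p\big(f(p+g+2a)-f(p+g+2a+1)\big)$. Suppose that $b_p=1$, that there is no defect from $p$ on, and that $f$ is supported on the ones of $b$. Then $V_af(p)=f(p+g+2a)$ if the next one is at $p+g+2a$, and $V_af(p)=0$ otherwise. By induction, only the prefixes $w$ of $y$ contribute to $\Phi_{\rm rew}(p)$, and their sum is $E(y)$. This completes part 1.

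For general $b$, list the ones below $m$ and cut the list after each defect. This gives at most $\operatorname{def}(m)+1$ chains. Consider a chain $p_0<\dots<p_h$ with $h\ge1$. Let $b'$ agree with $b$ up to $p_h$ and then repeat the distances of the chain periodically. For $b'$, the sum of $\Phi_{\rm rew}$ over $[p_0,p_h)$ is $p_h-p_0$ times the score of a periodic sequence. It is thus at most $\theta^\star(p_h-p_0)$.

The term of $\Phi_{\rm rew}(p)$ indexed by $w$ depends only on the bits in $[p,p+|w|(g+3)]$. By (11), returning from $b'$ to $b$ changes the sum by at most $\mathrm{poly}$. The last one of each chain also contributes at most $\mathrm{poly}$. Since $\theta^\star\ge0$,
$$\sum_{p<m}\Phi_{\rm rew}(p)\le\theta^\star m+\mathrm{poly}\cdot(\operatorname{def}(m)+1).\tag{16}$$

The shift $S^\ell$ changes these sums by $O(1)$. Since $q\cdot\mathrm{poly}\le1/2$ for large $L$, part 2 follows from (14)–(16). $\blacksquare$

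### E. Arbitrary References

**Lemma 6.** *Start at any position of any reference, and print $\mathsf{AGT}$ or $\mathsf{CGT}$ with equal probabilities. This takes exactly $4$ cycles if the next four letters form a block, and at least $9/2$ cycles on average otherwise.*

*Proof.* If one of the two pieces takes $3$ cycles, the other takes at least $6$. Otherwise both take at least $4$. They both take exactly $4$ if and only if the next four letters are $\mathsf A$ and $\mathsf C$, in either order, followed by $\mathsf{GT}$. $\blacksquare$

*Proof of Theorem 3.* Call the printing of one common or rare word a *step*. By (1), we may start the source at $\mathbf e_0$. For a horizon $\tau$, let $\zeta$ be the number of steps until the position in the reference is at least $\tau$. The next word has the same mean length $\bar l$ from every state, and $\zeta\le\tau$. Optional stopping gives
$$\mathbb EZ_{\mathsf R_{\le\tau}}=\bar l\,\mathbb E\zeta+O(1).\tag{17}$$

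For $\overline{\mathsf{ACGT}}$ and $\mathsf R_y$, Lemmas 4 and 5 show that every step increases $G$ by exactly $\beta$ on average. Hence
$$\beta\,\mathbb E\zeta=\frac\tau4+q^6\sum_{p<\tau/4}\Phi_{\rm rew}(p)+O(1).$$
With (17) and Lemma 5, this gives $v_0=\bar l/(4\beta)$ and proves part 1.

Now let $\mathsf R$ be arbitrary. Replace its letters after $\tau$ by $\overline{\mathsf{ACGT}}$, which does not affect $Z_{\mathsf R_{\le\tau}}$. Occurrences of blocks cannot overlap, since a block ends in its only $\mathsf T$. Let $b$ be the sequence of bits of all these occurrences, and call the other letters *stray*.

Let $p(t)$ be the number of blocks that end at or before position $t$. Let $j(t)\le\infty$ be the number of consecutive blocks that immediately follow $t$. With $G$ taken from Lemma 4 for the sequence $b$, define
$$h(t)=\frac1{16}\Big(1-\frac{j(t)}{2N}\Big)_+,\qquad\Gamma(\xi,t)=\frac t4+h(t)+G(\xi,p(t))-p(t).$$
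A step that starts at $t$ is *clean* if $j(t)\ge2N$, and *dirty* otherwise.

A clean step uses only consecutive blocks, and it starts with $h(t)=0$. By (13), it increases $\Gamma$ on average by at least $\beta-|BQ\Phi(p(t))|$.

We claim that a dirty step increases $\Gamma$ on average by at least $\beta+1/(64N)$. First consider one uniformly chosen plain piece. If $j(t)\ge1$, it increases $t/4$ by $1$ and decreases $j$ by $1$. If $j(t)=0$, Lemma 6 shows that it increases $t/4$ by at least $9/8$ on average, while $h$ drops by at most $1/16$. So the mean increase of $t/4+h(t)$ is always at least $1$, and it is at least $1+1/(32N)$ when $j(t)<2N$.

By Lemma 3, a step begins with independent uniform plain pieces, stopped at the first $\mathsf{CGT}$ or after $L$ pieces. Let $\beta_0$ be their mean number. The definition of $\Omega$ gives $\beta\le\beta_0+2N2^{-L}$. In a dirty step, these pieces increase $t/4+h(t)$ by at least $\beta_0+1/(32N)$ on average. With probability $2^{-L}$ the rest of a rare word follows, and it lowers $t/4+h(t)$ by at most $1/16$.

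Every block contains every letter, so $p(t)$ grows by at most two for each printed letter. By (12) and the bound on $\Phi$, the term $G-p$ changes by at most $q\cdot\mathrm{poly}$ during a step. The mean increase of $\Gamma$ in a dirty step is therefore at least $\beta+1/(32N)-2^{-L}\cdot\mathrm{poly}$, which proves the claim.

Let $\zeta_{\rm d}$ be the number of dirty steps among the first $\zeta$. Distinct clean steps start at distinct values of $p(t)$, and the last step ends at $\tau+O(1)$. Summing the increments of $\Gamma$, and then using (12), Lemma 5 and $p(\tau)\le\tau/4$, we get
$$\begin{aligned}
\beta\,\mathbb E\zeta+\frac{\mathbb E\zeta_{\rm d}}{64N}
&\le\frac\tau4+\sum_{p<p(\tau)}\big(\Phi(p)+|BQ\Phi(p)|\big)+O(1)\\
&\le\frac\tau4(1+q^6\theta^\star)-\frac{q^5}2\operatorname{def}(p(\tau))+O(1).
\end{aligned}\tag{18}$$
By (17), $v(\mathsf R)\le v_0(1+q^6\theta^\star)$. The reference $\overline{\mathsf{ACGT}}$ and part 1 give the matching lower bound on $v^\star$. This proves part 2.

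Finally, let $\mathsf R$ be eventually periodic and optimal. Its period contains all four letters, since otherwise its rate would be zero. So each step takes a bounded number of cycles. Stray letters are passed only in dirty steps. If they had positive density, then $\zeta_{\rm d}$ would grow linearly in $\tau$, and (18) would contradict optimality.

Hence, after deleting a finite prefix, $\mathsf R$ is a periodic concatenation of blocks. A defect would recur with positive density, which (18) also excludes. After deleting a further prefix, $\mathsf R$ is therefore $\overline{\mathsf{ACGT}}$ or $\mathsf R_y$ with $y$ periodic. Deleting a prefix does not change the rate, so part 3 follows from parts 1 and 2. $\blacksquare$

## VI. Conclusion and Outlook

For every irreducible finite-type constraint, the optimal synthesis cost per nucleotide can be approximated by periodic references with an explicit error bound. Exact optimality behaves differently. It may require an aperiodic reference, and no algorithm recognizes the constraints for which $\overline{\mathsf{ACGT}}$, or any periodic reference, is optimal. A decidable extension of the optimality theorem of [4] must therefore be restricted to a subclass of constraints, or give only a sufficient condition.

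It would be useful to find broad subclasses of this kind. Natural candidates are the constraints that are invariant under all permutations of the nucleotides, and those that combine a run-length bound with a sliding-window bound on the $\mathsf{GC}$-content. We also do not know how short the forbidden words can be in a constraint that has no periodic optimal reference.
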